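# Minimax Optimal Interpolation by Deep ReLU Networks with Noisy Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a neural network fit noisy labels exactly and still learn at the best possible rate? We answer this question for the ReLU network of least weight norm, with any fixed depth and all layers trained. Each training covariate carries one draw of isotropic Gaussian noise of total variance $\tau^2$, in dimension $d\ge n\log^2 n$. We prove an oracle inequality in which the covariate noise plays the role of an explicit norm penalty. If the covariance spectrum decays as $j^{-\gamma}$ with $\gamma\ge2$, the choice $\tau=\log^3n$ gives the minimax rate $n^{-1/2}$ on the Barron class up to logarithms, and adapts to a scale of rougher classes. With frozen hidden layers, no polynomial rate is possible. For Gaussian power-law covariates and $\log^3n\le\tau\le\sqrt n$, we also prove a matching lower bound: the worst-case risk is $\tau/\sqrt n+n^{-1}(n/\tau^2)^{1/\gamma}$ up to logarithms. In this range of noise levels, the optimal exponent is therefore attainable exactly when $\gamma\ge2$.

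## 1 Introduction

A model overfits benignly if it interpolates noisy labels and its excess risk still tends to zero (Bartlett et al., 2020). A stronger question is whether interpolation costs anything at all compared with the best regularized method.

For nonlinear regression, the known positive answers use estimators that are linear in the labels. Belkin et al. (2019) obtain minimax rates with singular smoothing kernels. Haas et al. (2023) do so by adding a spike to a kernel, which they realize in wide networks by modifying the activation. Zhang et al. (2024) locate the high dimensional regimes in which kernel interpolation is optimal. None of these methods learns features. Networks that do learn features attain dimension-free rates on the Barron class, but those guarantees require a norm constraint or penalty (Barron, 1993; Bach, 2017; Parhi and Nowak, 2023; Yang and Zhou, 2023).

Li, Zhou and Gretton (2021) proposed that noise in the training covariates can supply this regularization. They consider covariates with a power-law spectrum, train on corrupted copies and test on clean ones. They argue that a ReLU interpolator can then approach the rate $n^{-1/2}$. Their first layer is random and frozen, and their target lies in the span of the sampled features. They leave open the case in which all weights are optimized, and also the regime $d>n$.

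We take up these two questions together and determine the rate of the fully trained interpolator. Our contributions are as follows.

- **Theorem 1** is an oracle inequality for minimum norm ReLU interpolators of any fixed depth. It allows nonlinear targets, heteroscedastic label noise and covariates with dependent coordinates. It does not deteriorate as the width grows.
- **Theorem 2** shows that one fixed noise level makes the interpolator minimax optimal up to logarithms, simultaneously on the Barron class and on a scale of larger classes. Every estimator that is linear in the labels has worst-case risk at least an inverse power of $\log n$.
- **Theorem 3** shows that both the bias and the variance in our bound are sharp up to logarithms. The best rate is $n^{-1/2}$ for $\gamma\ge2$ and $n^{-\gamma/(\gamma+2)}$ for $1<\gamma<2$, at every depth.

We know of no earlier minimax optimality theorem for a minimum norm interpolating ReLU network with trained hidden layers, even at depth two.

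The main difficulty is that the interpolator has norm of order $\sqrt n/\tau$. A Rademacher bound at this norm leads to an error $\tau^{-2}+\tau/\sqrt n$, which is never below $n^{-1/3}$. We pass this barrier with a rigidity result, Proposition 1. To interpolate cheaply, a network must carry the label noise from the covariate noise to its output with almost no loss. The neurons that carry it must then be active on nearly all clean inputs. So the network is an affine function plus a small sum of sparsely supported terms, and this sum can fit very little label noise.

### 1.1 Additional Related Work

Bishop (1995) relates input noise to Tikhonov regularization by averaging the loss over the noise. Here the noise is drawn once and the training loss is zero. In linear models, many weak random coordinates are known to act as a ridge or as slack variables (Bartlett et al., 2020; Kobak et al., 2020; Zhou et al., 2020; Steinberg et al., 2020). Li, Su and Sejdinovic (2020) study this effect for random features. We borrow this mechanism. We also borrow the strategy of bounding the minimum norm by an explicit interpolator, as in Koehler et al. (2021). Barzilai and Shamir (2026) extend the linear theory to general norms and non-Gaussian designs.

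For trained nonlinear networks, benign overfitting has mostly been proved in classification (Frei et al., 2022; Kornowski et al., 2023; Karhadkar et al., 2024). In regression, Park et al. (2024) treat the neural tangent regime, while Joshi et al. (2024) show that univariate minimum norm networks are not benign. Timor et al. (2023) and El Harzli et al. (2026) study the low-rank structure of minimum norm deep networks, which is related in spirit to Proposition 1.

## 2 Background

### 2.1 ReLU Networks and the Weight Norm

Let $\sigma(t)=\max\{t,0\}$. A network of depth $L$ is given by
$$t_1(x)=W_1x+b_1,\qquad t_{p+1}(x)=W_{p+1}\sigma(t_p(x))+b_{p+1},\qquad f(x)=t_L(x)\in\mathbb R .$$
We write $\mathcal F_{L,s}$ for the networks with at most $s$ neurons in each hidden layer. The value $s=\infty$ allows any finite width. Put
$$P(f)=\prod_{p=1}^L\|W_p\|_F .$$
The function $f$ is $P(f)$-Lipschitz. Layers can be rescaled without changing $f$ or $P(f)$, and the infimum of $\sum_p\|W_p\|_F^2$ over such rescalings is $LP(f)^{2/L}$. Minimizing $P$ is therefore the same as minimizing the usual weight decay penalty with free biases.

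### 2.2 Interpolator and the Excess Learning Risk

Let $(x_i,y_i)_{i\le n}$ be independent draws from a distribution $\rho$ on $\mathbb R^d\times\mathbb R$, and let $f_*(x)=\mathbb E(y\mid x)$. The network is trained on the pairs $(x_i+\xi_i,y_i)$.

**Definition 1 (Minimum Norm Interpolator).** Fix $L,s\ge2$. Let $P_{\min}$ be the infimum of $P(f)$ over all $f\in\mathcal F_{L,s}$ with $f(x_i+\xi_i)=y_i$ for every $i$. A minimum norm interpolator is any such network $\hat f$ with $P(\hat f)\le(1+n^{-1/2})P_{\min}$.

This includes all exact minimizers. Write $\|h\|_\rho^2=\mathbb E\,h(x)^2$ and $\|h\|_n^2=n^{-1}\sum_ih(x_i)^2$. The excess risk and its truncated mean are
$$\mathcal E(\hat f)=\|\hat f-f_*\|_\rho^2,\qquad R(\hat f)=\mathbb E\min\{\mathcal E(\hat f),1\}.$$
Statements about $R(\hat f)$ hold for every measurable choice of interpolator.

### 2.3 Barron Classes

The Barron ball $\mathcal B(r)$, also called the variation norm ball, consists of the functions
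$$f(x)=b_0+\int_{\|w\|=1,\;b\in\mathbb R}\big(\sigma(w^Tx+b)-\sigma(b)\big)\,d\pi(w,b),$$
where $b_0\in\mathbb R$ and $\pi$ is a signed measure of total variation at most $r$. Maurey's argument (see Barron, 1993) samples $N$ neurons from $|\pi|$. For any finite measure $\mathsf m$ on $\mathbb R^d$, it yields $g\in\mathcal F_{2,N}$ with
$$P(g)\le r,\qquad \|g-f\|^2_{L^2(\mathsf m)}\le\frac{r^2}{N}\int\|x\|^2\,d\mathsf m. \tag{1}$$

To describe rougher targets, let $\mathcal B_\beta$ contain the functions whose $L^2(\rho)$ distance from $\mathcal B(r)$ is at most $r^{-\beta}$ for every $r\ge1$. We set $\mathcal B_\infty=\mathcal B(1)$.

## 3 Main Results

We begin with the assumptions, in which $K$ is a fixed constant.

**Assumption 1.** We have $f_*\in L^2(\rho)$. The label noise $\epsilon=y-f_*(x)$ satisfies $\mathbb E(\epsilon^2\mid x)\ge K^{-2}$ and $\mathbb E(e^{\epsilon^2/K^2}\mid x)\le2$.

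The label noise may be asymmetric and may depend on $x$.

**Assumption 2.** $\mathbb E\,e^{\|x\|^2/K^2}\le2$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma=\mathbb E(xx^T)$, and put $T_k=\sum_{j>k}\lambda_j$. Assumption 2 covers bounded covariates. It also covers the subgaussian covariates of Li, Zhou and Gretton (2021), for which $\lambda_j\propto j^{-\gamma}$ with $\gamma>1$.

**Assumption 3.** The $\xi_i\sim\mathcal N(0,\tau^2I_d/d)$ are independent of each other and of the data, with
$$d\ge n\log^2n,\qquad \log^3n\le\tau\le\sqrt n .$$

At the lower end, the variance per coordinate is $1/d$ up to logarithms. The matrix $\Sigma$ may be singular, so data of smaller dimension can be padded with zeros before the noise is added.

Our lower bounds use the following special case of Assumptions 1 and 2.

**Assumption 4.** For some $\gamma>1$, $x\sim\mathcal N(0,\operatorname{diag}(j^{-\gamma})_{j\le d})$, and $\epsilon\sim\mathcal N(0,1)$ is independent of $x$.

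Throughout, $c$ and $C$ denote positive constants that depend only on $K$, $L$ and, where present, $\gamma$. We assume $n\ge C$.

### 3.1 Upper Bound

Our first theorem (proof in Appendix C) compares the interpolator with any network of the same or smaller depth.

**Theorem 1.** *Let Assumptions 1–3 hold. Fix $2\le m\le L$ and $g\in\mathcal F_{m,s-1}$ with $\tau P(g)\le\sqrt n$. Fix also an integer $k\ge0$ and $\delta\in[1/n,1)$. With probability at least $1-\delta-C/n$, every minimum norm interpolator satisfies*
$$\mathcal E(\hat f)\le C\left\{\|g-f_*\|_\rho^2+\|g-f_*\|_n^2+\Big(\frac{\tau P(g)}{\sqrt n}\Big)^{2/m}+\frac kn+\frac{T_k}{\tau^2}\log\frac2\delta+\frac1{\sqrt n}\right\}. \tag{2}$$
*Consequently,*
$$R(\hat f)\le C\left\{\|g-f_*\|_\rho^2+\Big(\frac{\tau P(g)}{\sqrt n}\Big)^{2/m}+\frac kn+\frac{T_k}{\tau^2}+\frac1{\sqrt n}\right\}. \tag{3}$$

**Remark 1.** For $m=2$, the first two terms of (3) are those of a network trained with norm penalty $\tau/\sqrt n$. The next two have the form of the variance bound for *linear* ridge regression with ridge $\tau^2/n$. The complexity of the deep network class enters only through the constant and the requirement $\tau\ge\log^3n$.

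**Remark 2.** The test point may also be corrupted. For a fresh $\xi$,
$$\mathbb E_\xi\big(\hat f(x+\xi)-\hat f(x)\big)^2\le\tau^2P(\hat f)^2/d .$$
By Lemma 2 below, (2) therefore holds for $\mathbb E_{x,\xi}(\hat f(x+\xi)-f_*(x))^2$ with the extra term $Cn/d$. When $d\ge n^{3/2}$, all our upper bounds thus hold with identical training and test distributions.

### 3.2 Minimax Optimality

The next theorem (proof in Appendix D) shows that interpolation costs at most logarithmic factors.

**Theorem 2.** *Let $\beta\in(0,\infty]$ and $\vartheta=\beta/(2\beta+1)$, with $\vartheta=1/2$ for $\beta=\infty$.*

*(a) Let Assumptions 1–3 hold with $\tau=\log^3n$. Suppose that $s>n$ and that $T_k\le K/k$ for all $k\ge1$. Then for every $f_*\in\mathcal B_\beta$,*
$$R(\hat f)\le C\,n^{-\vartheta}\log^3n .$$

*(b) Under Assumptions 3 and 4, every estimator $\tilde f$, even one that sees the clean covariates, satisfies*
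$$\sup_{f_*\in\mathcal B_\beta}R(\tilde f)\ge c\,n^{-\vartheta}(\log n)^{-(\gamma+5)} .$$

*(c) Under Assumptions 3 and 4, let $\tilde f=\sum_iy_ih_i$. Suppose that the functions $h_i\in L^2(\rho)$ depend only on the covariates, their noise and independent randomness. Then*
$$\sup_{f_*\in\mathcal B(1)}R(\tilde f)\ge c\,(\log n)^{-(\gamma+5)} .$$

For $\gamma\ge2$, parts (a) and (b) apply to the same model and match up to logarithms. The noise level depends on neither $\beta$ nor $\gamma$, so the interpolator is adaptive.

**Remark 3.** Part (c) is a version of the dimension argument of Barron (1993). It covers random features of any width and the neural tangent kernel, with any fixed ridge. Training the hidden layers is therefore essential in (a). Here the target is fixed before the features are drawn, unlike in Li, Zhou and Gretton (2021). They also predict a rise in risk once the width exceeds order $n^2$. Part (a) holds uniformly over all $s>n$, so the rate of the trained network does not degrade with width.

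### 3.3 Lower Bound and the Transition at $\gamma=2$

We now show that the spectral condition in Theorem 2(a) is sharp for power laws (proof in Appendix E). Define the bias and variance scales
$$\mathbf B=\frac{\tau}{\sqrt n},\qquad \mathbf V=\frac1n\Big(\frac n{\tau^2}\Big)^{1/\gamma}.$$

**Theorem 3.** *Under Assumptions 3 and 4, with $s>n$, every minimum norm interpolator satisfies*
$$\frac{c\,(\mathbf B+\mathbf V)}{(\log n)^{2\gamma+11}}\le\sup_{f_*\in\mathcal B(1)}R(\hat f)\le C\,(\mathbf B+\mathbf V).$$

Minimizing $\mathbf B+\mathbf V$ over the range in Assumption 3 gives two cases, both up to logarithms.

1. If $\gamma\ge2$, then $\mathbf V\le n^{-1/2}$. The choice $\tau=\log^3n$ gives the minimax rate $n^{-1/2}$.
2. If $1<\gamma<2$, the best choice is $\tau=n^{(2-\gamma)/(2\gamma+4)}$. It gives the rate $n^{-\gamma/(\gamma+2)}$, which is polynomially slower than $n^{-1/2}$.

The transition occurs because one parameter sets two penalties. The nonlinear part of the network is best regularized when $\tau$ is nearly constant. The linear part then receives a ridge of about $1/n$, which is strong enough only when $\gamma\ge2$.

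## 4 Discussion

We have determined, up to logarithms, the worst-case risk of fully trained minimum norm ReLU interpolators with noisy power-law covariates. When the spectrum decays at least quadratically, a single draw of covariate noise makes exact interpolation minimax optimal up to logarithms, at every depth.

The analysis has several limits. It concerns near-global minimizers of the norm, and does not show that gradient descent finds them. It uses Gaussian covariate noise and free biases, and the constants may grow exponentially with the depth. It says nothing about $\tau<\log^3n$. It also does not cover noise confined to $d<n$ dimensions, which is the regime of Li, Zhou and Gretton (2021). There the labels must be memorized nonlinearly, so a different argument is needed. Finally, for targets of depth $m\ge3$ and bounded norm, Theorem 1 gives at best the rate $n^{-1/m}$, and we do not know whether this is sharp.

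## A Notation

We write $\ell=\log n$ and $t_-=\max\{-t,0\}$. An unadorned norm is the Euclidean or operator norm. "With high probability" means with probability at least $1-C/n$. A random vector $\omega$ is $\psi$-subgaussian if $\|\langle\omega,z\rangle\|_{\psi_2}\le\psi\|z\|$ for all $z$. We use standard subgaussian and Gaussian matrix bounds (Vershynin, 2018).

Let $X,\Xi\in\mathbb R^{n\times d}$ have rows $x_i$ and $\xi_i$, and put $\tilde X=X+\Xi$. From now on $Y$, $\epsilon$ and $f(X)$ denote vectors in $\mathbb R^n$. Define
$$G=\Xi\Xi^T,\qquad H=\tau^2G^{-1},\qquad \theta_0=\Xi^TG^{-1}\epsilon,\qquad v=\theta_0/\|\theta_0\| .$$
Put $\|z\|_H^2=z^THz$ for $z\in\mathbb R^n$, and $\|M\|_H^2=\operatorname{Tr}(MHM^T)$ for a matrix with $n$ columns. Then $\tau^2\|\theta_0\|^2=\|\epsilon\|_H^2$.

We can write $\Xi=G^{1/2}O$, where $O$ is independent of $G$ and uniform among matrices with orthonormal rows. Since $\theta_0=O^TG^{-1/2}\epsilon$, **the vector $v$ is uniform on the sphere and independent of $(X,\epsilon,G)$.** If $\epsilon=0$, we take $v$ to be the first row of $O$.

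Finally, define the augmented covariate $\bar x=(x,\sqrt n\,v^Tx)\in\mathbb R^{d+1}$, and let $\bar X$ have rows $\bar x_i$. Let $\Pi_X^\perp$ project onto the orthogonal complement of the span of the $x_i$.

**Lemma 1.** *There is $B=C\sqrt\ell$ such that, with high probability:*

*(a) $\|\epsilon\|^2\le Cn$ and $\|X\|_F^2\le Cn$;*

*(b) $\|H-I\|\le C/\ell$ and $\|(H-I)\epsilon\|_\infty\le C/\sqrt\ell$;*

*(c) $\|\Xi\|\le2\tau$, and $\|\Pi_X^\perp\Xi^Tz\|\ge\tau\|z\|/2$ for all $z$, so that $\|\tilde X^\dagger\|\le2/\tau$;*

*(d) $\max_i\|\bar x_i\|\le B$ and $\mathbb E_x\big[(1+\|\bar x\|^2)\mathbf 1\{\|\bar x\|>B\}\big]\le n^{-3}$.*

*Proof.* Part (a) is Bernstein's inequality. For $d'\ge n$, the singular values of an $n\times d'$ standard Gaussian matrix lie within $2\sqrt n$ of $\sqrt{d'}$ with probability at least $1-2e^{-n/2}$. Taking $d'=d$ and $d'=d-\operatorname{rank}X$ gives (c) and the first part of (b).

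Given $\epsilon$, the law of $(H-I)\epsilon$ is invariant under rotations that fix $\epsilon$. Hence $(H-I)\epsilon=a_1\epsilon+a_2w$, where $w$ is uniform on the unit sphere of $\epsilon^\perp$, $|a_1|\le\|H-I\|$ and $|a_2|\le\|H-I\|\|\epsilon\|$. With high probability, $\|\epsilon\|_\infty\le C\sqrt\ell$ and $\|w\|_\infty\le C\sqrt{\ell/n}$. This proves (b).

For (d), note that $\mathbb P(\sqrt n|v^Tx|>\|x\|)\le2e^{-d/(2n)}\le2e^{-\ell^2/2}$. Jointly over $x$ and $v$, we thus have $\mathbb P(\|\bar x\|>B)\le n^{-10}$ and $\mathbb E\|\bar x\|^4\le C$. A union bound gives the first claim. Cauchy–Schwarz, followed by Markov's inequality in $v$, gives the second. ∎

## B Rigidity of Interpolating Networks

This section uses Lemmas 6 and 7, which are proved independently in Appendix F.

**Proposition 1.** *Under Assumptions 1–3, the following holds with high probability. Let $f$ be any network of depth $L$ with $f(\tilde X)=Y$, and put $e=f(X)-f_*(X)$. There is a number $D\ge\max\{\ell^3,\|e\|^2/2\}$ with three properties.*

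*(i) $D/2\le\tau^2P(f)^2-\|\epsilon\|_H^2+2\langle H\epsilon,e\rangle+\ell^3$.*

*(ii) $f(x)=\bar f(\bar x)$ for all $x$, where $\bar f$ is a network of depth $L$ with $P(\bar f)^2\le CD/\tau^2$.*

*(iii) $f(x)=b+\theta^T\bar x+\sum_{p,j}u_{pj}\,(t_{pj}(\bar x))_-$ for all $x$. Here $\|\theta\|^2\le CD/\tau^2$, the $t_{pj}$ are networks of depth less than $L$, and*
$$\sum_{p,j}|u_{pj}|\,P(t_{pj})\sqrt{\#\{i:t_{pj}(\bar x_i)<0\}}\le CD/\tau .$$

*Proof.* We work on the events of Lemmas 1 and 6, so that $\frac12I\preceq H\preceq2I$. Rescale $f$ so that $\|W_p\|_F=1$ for $p\ge2$ and $\|W_1\|_F=P(f)$. If $P(f)=0$, then $f$ is constant and we represent it with $W_1=0$.

**Step 1: the loss at each layer.** Let $Z_p$ and $Z_p'$ be the matrices with $i$-th columns
$$t_p(x_i+\xi_i)-t_p(x_i)\qquad\text{and}\qquad\sigma(t_p(x_i+\xi_i))-\sigma(t_p(x_i)).$$
Then $Z_1=W_1\Xi^T$ and $Z_{p+1}=W_{p+1}Z_p'$. Interpolation gives $Z_L=(\epsilon-e)^T$. For $1\le p<L$, define
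$$A_1=\tau^2P(f)^2-\|Z_1\|_H^2,\qquad A_{p+1}=\|Z_p'\|_H^2-\|Z_{p+1}\|_H^2,$$
$$J_p=\|Z_p\|_F^2-\|Z_p'\|_F^2,\qquad J_p^H=\|Z_p\|_H^2-\|Z_p'\|_H^2 .$$
Telescoping gives
$$\tau^2P(f)^2-\|\epsilon-e\|_H^2=\sum_{p\le L}A_p+\sum_{p<L}J_p^H. \tag{4}$$

With $\Pi=\Xi^TG^{-1}\Xi$, we have $A_1=\tau^2\|W_1(I-\Pi)\|_F^2\ge0$. For $W=W_{p+1}$ we have $\|W\|\le1$, so $(I-W^TW)^2\preceq I-W^TW$. Therefore
$$\|(I-W_{p+1}^TW_{p+1})Z_p'\|_H^2\le A_{p+1}. \tag{5}$$
Since $\sigma$ is nondecreasing and 1-Lipschitz, corresponding entries of $Z_p$ and $Z_p'$ satisfy $z'=qz$ for some $q\in[0,1]$. Thus
$$(z-z')^2\le|z|\,|z-z'|\le z^2-z'^2, \tag{6}$$
and $\|Z_p-Z_p'\|_F^2\le J_p$. All the $A_p$ and $J_p$ are therefore nonnegative. Set
$$D=\sum_{p\le L}A_p+\sum_{p<L}J_p+\|e\|_H^2+\ell^3 .$$

**Step 2: every layer carries the label noise.** Put $u_L=1$ and $u_p=W_{p+1}^Tu_{p+1}$, so that $\|u_p\|\le1$. We have $Z_L-u_L\epsilon^T=-e^T$, and
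$$Z_p'-u_p\epsilon^T=(I-W_{p+1}^TW_{p+1})Z_p'+W_{p+1}^T(Z_{p+1}-u_{p+1}\epsilon^T).$$
Backward induction using (5) and (6) gives
$$\|Z_p'-u_p\epsilon^T\|_F^2+\|Z_p-u_p\epsilon^T\|_F^2\le CD\qquad(p<L). \tag{7}$$

Now let
$$E=W_1-u_1\theta_0^T=W_1(I-\Pi)+(Z_1-u_1\epsilon^T)G^{-1}\Xi .$$
The last two summands are orthogonal, so $\tau^2\|E\|_F^2=A_1+\|Z_1-u_1\epsilon^T\|_H^2\le CD$. The matrix $\bar W=(E,\ u_1\|\theta_0\|/\sqrt n)$ satisfies $\bar W\bar x=W_1x$. Since $\|\theta_0\|^2\le Cn/\tau^2$, it also satisfies $\|\bar W\|_F^2\le CD/\tau^2$. Replacing $W_1$ by $\bar W$ proves (ii).

Let $t_{pj}$ be the $j$-th preactivation in layer $p$ of $\bar f$, viewed as a network of depth $p$. Let $u_{pj}$ be the $j$-th entry of $u_p$. For each $p$,
$$\sum_jP(t_{pj})^2=\|\bar W\|_F^2\le CD/\tau^2. \tag{8}$$

**Step 3: the carrying neurons are rarely inactive.** Let $a$ be the constant in Lemma 6, and put
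$$N_{pj}=\#\{i:t_{pj}(\bar x_i)\le a|u_{pj}|\}.$$
Fix a neuron with $u=u_{pj}\ne0$. Write $t_i=t_{pj}(\bar x_i)$, and let $z,z'$ be its rows of $Z_p,Z_p'$.

Suppose that $t_i\le2a|u|$ and $\operatorname{sign}(u)\epsilon_i\le-3a$. Then $z_i'\ge-\sigma(t_i)\ge-2a|u|$, and so $z_i'-u\epsilon_i\ge a|u|$. There are at most $\|z'-u\epsilon\|^2/(au)^2$ such indices. Lemma 6, applied to $t_{pj}/|u|$, now gives
$$u^2N_{pj}\le C\|z'-u\epsilon\|^2+C\ell^3\big(u^2+P(t_{pj})^2\big).$$
Sum over $j$ and use (7), (8) and $\tau^2\ge\ell^6$. This yields
$$\sum_ju_{pj}^2N_{pj}\le CD. \tag{9}$$

Since $\sigma(t)=t+t_-$, we have $u_{p+1}^Tt_{p+1}=u_p^Tt_p+u_p^T(t_p)_-+\text{const}$. Summing over $p$ gives the representation in (iii), with $\theta=\bar W^Tu_1$. The stated bounds follow from (8), (9) and Cauchy–Schwarz.

**Step 4: replacing $J_p^H$ by $J_p$.** Consider any neuron, with the notation of Step 3, and put $h=z-z'$. Its contribution to $J_p^H-J_p$ is
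$$2h^T(H-I)z-h^T(H-I)h .$$
Write $z=u\epsilon+(z-u\epsilon)$. By Lemma 1(b), this contribution is at most
$$C\ell^{-1/2}\big(|u|\,\|h\|_1+\|h\|\,\|z-u\epsilon\|+\|h\|^2\big)$$
in absolute value.

We claim that
$$|u||h_i|\le a^{-1}(z_i^2-z_i'^2)+au^2\,\mathbf 1\{t_i\le a|u|\}.$$
If $|z_i|\ge a|u|$, this follows from (6). Otherwise $|h_i|\le|z_i|<a|u|$. In that case $h_i\ne0$ forces $\min\{t_i,t_i+z_i\}<0$, and hence $t_i<a|u|$. This proves the claim.

Summing over neurons and using (6), (7) and (9), we get $|J_p^H-J_p|\le CD/\sqrt\ell$. Add $\|e\|_H^2+\ell^3$ to both sides of (4). The left side becomes the right side of (i), and the right side is at least $D(1-C/\sqrt\ell)\ge D/2$. ∎

We use part (iii) in the following form. Suppose that $\omega\perp\mathbf 1$ is $\psi$-subgaussian, conditionally on variables that determine $\bar X$. By Lemma 7, with high probability, every $f$ in Proposition 1 satisfies
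$$|\langle\omega,f(X)\rangle|\le C\|\bar X^T\omega\|\frac{\sqrt D}\tau+C\psi\,\ell^{5/2}\frac D\tau . \tag{10}$$

## C Proof of Theorem 1

Let $S$ be the projection in $\mathbb R^n$ onto the span of $\mathbf 1$, $Xv$ and the images under $X$ of the top $k$ eigenvectors of $\Sigma$. Let $X_{>k}$ be $X$ with its rows projected off these eigenvectors. Put
$$\omega=(I-S)H\epsilon,\qquad F=\min_{b\in\mathbb R}\|f_*(X)-b\mathbf 1\| .$$
Truncating at $\|x_i\|^2\le C\ell$ and applying Bernstein's inequality gives $\|X_{>k}\|_F^2\le2nT_k+C\ell^2$ with high probability.

Condition on $(X,G,v)$, with $\|H\|\le2$. By the independence noted in Appendix A, the $\epsilon_i$ are still independent, centered and subgaussian. So $H\epsilon$ and $\omega$ are $C$-subgaussian. With probability at least $1-\delta-C/n$,
$$\|SH\epsilon\|^2\le C(k+\ell),\qquad |\langle\omega,f_*(X)\rangle|\le C\sqrt\ell\,F,$$
$$\|\bar X^T\omega\|^2=\|X_{>k}^T\omega\|^2\le C\|X_{>k}\|_F^2\log(2/\delta).$$
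The last bound uses the triangle inequality for the subexponential norm, applied to the sum over the columns of $X_{>k}$.

Decompose
$$\langle H\epsilon,e\rangle=\langle SH\epsilon,e\rangle+\langle\omega,f(X)\rangle-\langle\omega,f_*(X)\rangle .$$
Since $\tau\ge\ell^3$, (10) bounds the middle term by $D/8+C\|\bar X^T\omega\|^2/\tau^2$. Proposition 1(i) then gives, for every interpolating $f$,
$$\frac D4\le\tau^2P(f)^2-\|\epsilon\|_H^2+C\Big\{\sqrt{k+\ell}\,\|e\|+\frac{nT_k}{\tau^2}\log\frac2\delta+\sqrt\ell\,F+\ell^3\Big\}. \tag{11}$$

Put $\Delta=f_*(X)-g(X)$ and $\mu=\tau P(g)/\sqrt n\le1$. We have $F\le\|\Delta\|+P(g)\|X\|_F$, so $\sqrt\ell F\le\ell+\|\Delta\|^2+Cn\mu$. Take $f=\hat f$ in (11), and use $\|e\|^2\le2D$ together with Lemma 2 below. We obtain
$$D\le C\Big\{\|\Delta\|^2+n\mu^{2/m}+k+\frac{nT_k}{\tau^2}\log\frac2\delta+\sqrt n\Big\}. \tag{12}$$

Finally, Lemma 8 and Proposition 1(ii) give
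$$\|\hat f-g\|_\rho^2\le\frac Cn\Big\{\|e+\Delta\|^2+\frac{\ell^4D}{\tau^2}+\ell^4P(g)^2\Big\}\le C\Big\{\frac{D+\|\Delta\|^2}n+\mu^2\Big\}.$$
With (12) and the triangle inequality, this proves (2). For (3), integrate the tail bound in $\delta$ and use $\mathbb E\|g-f_*\|_n^2=\|g-f_*\|_\rho^2$. The exceptional probability contributes at most $C/n$, because the risk is truncated at one. ∎

**Lemma 2.** *With high probability, $\tau^2P(\hat f)^2\le\|\epsilon\|_H^2+C\big(\|\Delta\|^2+n\mu^{2/m}+\sqrt n\big)$.*

*Proof.* Let $\theta=\tilde X^\dagger(Y-g(\tilde X))$, so that $x\mapsto g(x)+\theta^Tx$ interpolates. We realize this function on the training inputs by a network in $\mathcal F_{L,s}$.

Give each layer of $g$ the norm $P(g)^{1/m}$. Alongside it, run a chain of single neurons that computes $\theta^Tx$, with weight norm $\|\theta\|^{1/m}$ in each layer. Add the two outputs in layer $m$, and pass the sum through the remaining layers with unit weights. Large biases, subtracted in the next layer, keep the added neurons active on all training inputs. Hence
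$$P_{\min}^2\le\big(\|\theta\|^{2/m}+P(g)^{2/m}\big)^m. \tag{13}$$

Normalize $g$ so that all its layers but the first have norm one. This shows that $\|g(\tilde X)-g(X)\|\le P(g)\|\Xi\|\le2\tau P(g)$. Put $\chi=\tau\|\tilde X^\dagger(\epsilon+\Delta)\|/\sqrt n$. By Lemma 1(c), $\tau\|\theta\|/\sqrt n\le\chi+4\mu$. Since $m\ge2$ and $\mu\le1$,
$$\frac{\tau^2P_{\min}^2}n\le\big(\chi^{2/m}+5\mu^{2/m}\big)^m\le\chi^2+C(1+\chi^2)\mu^{2/m}.$$

With high probability, $\|\epsilon+\Delta\|^2\le\|\epsilon\|^2+2\|\Delta\|^2+C\ell$. Applying Lemma 3 to $\epsilon$ and to $\epsilon+\Delta$ gives $n\chi^2\le\|\epsilon\|_H^2+C(\|\Delta\|^2+\sqrt n)$. This proves the bound for $P_{\min}$. The factor $1+n^{-1/2}$ in Definition 1 changes only the constant. ∎

The next lemma gives the cost of linear interpolation to the accuracy that both the upper and lower bounds need.

**Lemma 3.** *Let $z\in\mathbb R^n$ be a function of $(X,\epsilon)$, and put $\nu=(d-n+1)/d$. Let $S_\tau$ project onto the left singular vectors of $X$ with singular value at least $\tau$. With high probability, if $z\neq0$, then*
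$$\|z\|_H^2\ge\frac{\|z\|^2}{\nu+Cn^{-1/2}},\qquad \tau^2\|\tilde X^\dagger z\|^2\le\frac{\|z\|^2}{\nu-Cn^{-1/2}+\|S_\tau z\|^2/(98\|z\|^2)} .$$

*Proof.* Condition on $(X,\epsilon)$ and normalize $\|z\|=1$. Let $\mathcal V=\{\tilde X^Tw:w\perp z\}$. Then
$$\|\tilde X^\dagger z\|^{-2}=\min_{\langle w,z\rangle=1}\|\tilde X^Tw\|^2=\|h+\zeta\|^2,$$
where $h$ and $\zeta$ are the projections of $X^Tz$ and $\Xi^Tz$ onto $\mathcal V^\perp$.

The space $\mathcal V$ has dimension $n-1$ and is independent of $\Xi^Tz$. Since $\ell/d\le1/n$, with high probability
$$\big|\|\zeta\|^2-\nu\tau^2\big|\le C\tau^2n^{-1/2},\qquad 2|\langle h,\zeta\rangle|\le\tfrac12\|h\|^2+C\tau^2/n .$$
The same calculation with $X$ replaced by $0$ proves the first inequality.

For the second, it remains to show that $\|h\|\ge\tau\|S_\tau z\|/7$. Write $h=X^T(z-w)-\Xi^Tw$ with $w\perp z$. Applying $\Pi_X^\perp$ and Lemma 1(c) gives $\tau\|w\|\le2\|h\|$. It follows that $\|X^T(z-w)\|\le\|h\|+2\tau\|w\|\le5\|h\|$. Therefore $\tau\|S_\tau z\|\le\|X^T(z-w)\|+\tau\|w\|\le7\|h\|$. ∎

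## D Proof of Theorem 2

Put $r_0=n^{1/2-\vartheta}$. For finite $\beta$, we have $r_0^{-2\beta}=n^{-\vartheta}$.

**Part (a).** If $\tau r_0>\sqrt n$, the claimed bound exceeds one and there is nothing to prove. Otherwise, (1) and the definition of $\mathcal B_\beta$ give $g\in\mathcal F_{2,n}$ with $P(g)\le r_0$ and $\|g-f_*\|_\rho^2\le Cn^{-\vartheta}$. Apply (3) with $m=2$ and $k=\lceil\sqrt n\rceil$.

**Part (b).** Take $\varphi_j$ and $\Gamma$ from Lemma 4 below. Put $N=\lfloor n^{1-\vartheta}\rfloor$ and
$$f_\varsigma=\frac1{\Gamma\sqrt n}\sum_{j\le N}\varsigma_j\varphi_j,\qquad\varsigma\in\{\pm1\}^N .$$
Then $f_\varsigma\in\mathcal B(r_0)$ and $\|f_\varsigma\|_\rho^2\le n^{-\vartheta}$. Approximating by zero when $r<r_0$ shows that $f_\varsigma\in\mathcal B_\beta$.

The squared distance between two of these functions is comparable to the Hamming distance of their signs divided by $\Gamma^2n$. For neighbouring sign vectors, the Kullback–Leibler divergence between the laws of the data is at most $C/\Gamma^2\le1/2$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator of $\varsigma$ then has worst-case expected Hamming error at least $N/4$. Rounding $\tilde f$ to the nearest $f_\varsigma$ gives $\sup R(\tilde f)\ge cN/(\Gamma^2n)$. The truncation in $R$ has no effect here, since $N/(\Gamma^2n)\le1$.

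**Part (c).** The span $\mathcal U$ of the $h_i$ has dimension at most $n$, and its law does not depend on $f_*$. The Gram matrix of $\varphi_1,\dots,\varphi_{4n}$ is within $1/8$ of the identity in operator norm. So the squared norms of the $\varphi_j$ sum to at least $7n/2$, while those of their projections onto $\mathcal U$ sum to at most $9n/8$. Hence $\mathbb E\operatorname{dist}(\varphi_j,\mathcal U)^2\ge1/2$ for some $j$. Take $f_*=\varphi_j/\Gamma$. ∎

**Lemma 4.** *Under Assumptions 3 and 4, there are a number $\Gamma=C\ell^{(\gamma+5)/2}\ge\ell^3$ and even functions $\varphi_1,\dots,\varphi_{4n}\in\mathcal B(\Gamma)$ such that*
$$|\varphi_j|\le\sqrt2,\qquad|\mathbb E\varphi_j|\le n^{-3},\qquad|\mathbb E\varphi_j\varphi_{j'}-\mathbf 1\{j=j'\}|\le n^{-3}.$$

*Proof.* Let $M=\lceil\log_2n\rceil+3$, and let $u$ consist of the first $M$ coordinates of $\Sigma^{-1/2}x$. Choose $4n$ distinct nonzero vectors $w_j\in\{0,4\sqrt\ell\}^M$. Put $T=16\ell\sqrt M$ and
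$$\phi(t)=\sqrt2\cos(\min\{|t|,T\}),\qquad\varphi_j(x)=\phi(w_j^Tu).$$
We have $\mathbb P(|w_j^Tu|>T)\le2n^{-8}$ and $\mathbb E\cos(w^Tu)=e^{-\|w\|^2/2}$. The moment bounds follow from the product formula for cosines.

The second derivative of $\phi$ is a measure on $[-T,T]$ of total variation at most $CT$, and $\phi(t)=\phi(-T)+\int\sigma(t-b)\,d\phi'(b)$. The linear map $x\mapsto w_j^Tu$ has norm at most $4\sqrt\ell\,M^{(\gamma+1)/2}$. The product of these two bounds is at most $\Gamma$. ∎

## E Proof of Theorem 3

Note that $n\mathbf V\ge1$ and $T_k\le k^{1-\gamma}/(\gamma-1)$. For $A\ge1$ and $k=\lceil An\mathbf V\rceil$, it follows that
$$k\le2An\mathbf V,\qquad T_k/\tau^2\le CA^{1-\gamma}\mathbf V. \tag{14}$$
The upper bound follows from (1) with $N=n$, (3), and (14) with $A=1$.

For the lower bound, write $R^*=\sup_{f_*\in\mathcal B(1)}R(\hat f)$. We prove two claims:

- **Variance.** If $\mathbf V\ge\ell/\sqrt n$, then $R^*\ge c\mathbf V$.
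- **Bias.** If $\mathbf B/\Gamma^2\ge\mathbf V+n^{-1/2}$, then $R^*\ge c\mathbf B/\Gamma^2$.

These claims suffice. Theorem 2(b) gives $R^*\ge c/(\Gamma^2\sqrt n)$. With the first claim, this yields $R^*\ge c(\mathbf V+n^{-1/2})/(\ell\Gamma^2)$ in all cases. With the second, it yields $R^*\ge c(\mathbf B+\mathbf V)/(\ell\Gamma^4)$, and $\ell\Gamma^4=C\ell^{2\gamma+11}$.

Both claims use the following inequality, valid with high probability for $f_*\in\mathcal B(1)$:
$$\|e\|^2\le Cn\,\mathcal E(\hat f)+CD/\ell^2+C\ell^4. \tag{15}$$
To obtain it, apply Lemma 8 and Proposition 1(ii) to $\hat f-g$, where $P(g)\le1$. Then let $g\to f_*$ in both $\|\cdot\|_\rho$ and $\|\cdot\|_n$, which (1) permits.

### E.1 Variance

Take $f_*=0$ and $q=\lfloor(n/(4\tau^2))^{1/\gamma}\rfloor$. Then $q$ is of order $n\mathbf V\ge\ell\sqrt n$, and $q\le n/\ell^6$.

With high probability, the first $q$ columns of $X$ have smallest singular value at least $q^{-\gamma/2}\sqrt n/2\ge\tau$. So $S_\tau$ has rank at least $q$. With high probability, we then have $\|S_\tau\epsilon\|^2\ge q/2$ and $n/2\le\|\epsilon\|^2\le2n$. By (13) with $g=0$, Lemma 3 and Definition 1,
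$$\tau^2P(\hat f)^2-\|\epsilon\|_H^2\le-cq+C\sqrt n\le-c_1n\mathbf V .$$

Apply (11) with $F=0$, $\delta=1/4$ and $k=\lceil An\mathbf V\rceil$. By (14), a large enough constant $A$ makes the term containing $T_k$ at most $c_1n\mathbf V/4$. With probability at least $3/4-C/n$, we obtain
$$D/4+c_1n\mathbf V/2\le C\sqrt{n\mathbf V}\,\|e\| .$$
This implies first that $\|e\|^2\ge cn\mathbf V$, and then that $D\le C\|e\|^2$. By (15), $\mathcal E(\hat f)\ge c\mathbf V$ with probability at least $1/2$.

### E.2 Bias

Put $N=\lceil1/\mathbf B\rceil$ and $\varrho^2=1/(\Gamma^2N)$. Then $\varrho^2$ is of order $\mathbf B/\Gamma^2$, and $N\le2\sqrt n/\ell^3$. Draw uniform signs $\varsigma_j$ independently of $(X,\epsilon,\Xi)$, and take
$$f_*=\frac1{\Gamma N}\sum_{j\le N}\varsigma_j\varphi_j\in\mathcal B(1).$$
All probabilities below include the signs.

Let $\Phi=(\varphi_j(x_i))\in\mathbb R^{n\times N}$. The expected squared Frobenius distance of $\Phi^T\Phi/n$ from its mean is at most $4N^2/n$. With probability $1-o(1)$, its eigenvalues therefore lie in $[1/2,2]$. On this event,
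$$n\varrho^2/2\le\|f_*(X)\|^2\le2n\varrho^2 .$$
Apply (12) with $g=0$ and $\delta=1/4$, and use (14) with $A=1$. With probability $3/4-o(1)$,
$$D\le C(n\varrho^2+n\mathbf V+\sqrt n)\le Cn\varrho^2 .$$

Let $\omega$ be $f_*(X)$ minus its empirical mean. Given $(X,v)$, on the above event for $\Phi$, it is $\psi$-subgaussian with $\psi=C\sqrt n/(\Gamma N)\le C\tau/\Gamma$.

Since $f_*$ is even, $\mathbb E_x[f_*(x)\bar x]=0$. Also $|\mathbb E_xf_*|\le n^{-3}$, and $\mathbb E_\varsigma f_*(x)^2\le2\varrho^2$ for every $x$. Consequently,
$$\mathbb E\Big\|\sum_if_*(x_i)\,(1,\bar x_i)\Big\|^2\le Cn\varrho^2 .$$
With probability $1-o(1)$, this sum has norm at most $\sqrt{\ell n}\,\varrho$. Together with $\|\bar x_i\|\le B$, this gives
$$\|\omega\|^2\ge n\varrho^2/3,\qquad\|\bar X^T\omega\|\le C\ell\sqrt n\,\varrho .$$

Now (10) shows that the interpolator is almost uncorrelated with the target:
$$|\langle\omega,\hat f(X)\rangle|\le C\Big(\frac\ell\tau+\frac{\ell^{5/2}}\Gamma\Big)n\varrho^2\le\frac{\|\omega\|^2}2 .$$
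On the other hand, $\langle\omega,f_*(X)\rangle=\|\omega\|^2$. By Cauchy–Schwarz, $\|e\|^2\ge\|\omega\|^2/4\ge n\varrho^2/12$. Since $n\varrho^2\ge\sqrt n/2$, (15) gives $\mathcal E(\hat f)\ge c\varrho^2$ with probability at least $1/2$. Averaging over the signs proves the claim. ∎

## F Uniform Concentration for ReLU Networks

In this section we condition on $v$, and we assume the bounds of Lemma 1(d). All networks take inputs in $\mathbb R^{d+1}$ and have depth at most $L$. Let $\mathcal T$ be the class of such networks $t$ with $P(t)\le1$ and $|t(0)|\le2B$. On the ball of radius $B$, they are bounded by $3B$.

Lemma 5 combines the layerwise Rademacher bound of Neyshabur et al. (2015) with the covering argument of Srebro et al. (2010). Lemma 8 is a two-sided form of the optimistic rate in the latter paper.

**Lemma 5.** *On any set of at most $2n$ points in the ball of radius $B$, and for any $\eta\ge n^{-2}$, the class $\mathcal T$ has a sup-norm $\eta$-cover of log-cardinality at most $C\ell^3/\eta^2$.*

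*Proof.* Take $M$ points $z_i$ in the ball and independent uniform signs $\varsigma_i$. Let $\mathfrak R_p$ be the expected supremum of $|\sum_i\varsigma_it(z_i)|$ over networks of depth $p$ with $P(t)\le1$ and $t(0)=0$. Then $\mathfrak R_1\le B\sqrt M$.

By Cauchy–Schwarz and homogeneity, such a network of depth $p+1$ is an absolutely convex combination of functions $\sigma(t+b)-\sigma(b)$, where $t$ is such a network of depth $p$. Since $|t(z_i)|\le B$, we may restrict to $|b|\le B$. The contraction inequality gives $\mathfrak R_{p+1}\le2\mathfrak R_p+3B\sqrt M$. So the expected supremum over $\mathcal T$ is at most $CB\sqrt M$.

If the points are $\eta$-shattered, this expectation is at least $M\eta$. The fat-shattering dimension therefore satisfies $\operatorname{fat}(\eta)\le CB^2/\eta^2$.

We now use the theorem of Alon et al. (1997); see Anthony and Bartlett (1999, Theorem 12.8). It implies that a class bounded by $U\ge\eta$ on $M$ points has a sup-norm $\eta$-cover of log-cardinality at most $C(1+\operatorname{fat}(\eta/4))\log^2(2MU/\eta)$. Take $U=3B$. For $\eta>3B$, one element suffices. ∎

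**Lemma 6.** *There is $a=a(K)\in(0,1)$ such that, with high probability, for every network $t$ and each sign $\varsigma\in\{\pm1\}$,*
$$\#\{i:t(\bar x_i)\le a\}\le C\,\#\{i:t(\bar x_i)\le2a,\ \varsigma\epsilon_i\le-3a\}+C\ell^3\big(1+P(t)^2\big).$$

*Proof.* Condition also on $X$. Assumption 1 and Hölder's inequality give $\mathbb E|\epsilon_i|\ge c$. The positive and negative parts of $\epsilon_i$ have equal means. By the Paley–Zygmund inequality, there are constants $a,\pi_0>0$ with $\mathbb P(\varsigma\epsilon_i\le-3a)\ge\pi_0$ for both signs.

The claim is trivial if $P(t)^2\ge n$. Otherwise, let $Q\ge1$ be the smallest power of two with $P(t)\le Q$. Moving $t(0)$ to the nearest point of $[-2QB,2QB]$ changes neither count, so we may assume that $t/Q\in\mathcal T$.

Cover $Q\mathcal T$ at scale $a/2$ using Lemma 5, and threshold each element of the cover at $3a/2$. This produces at most $\exp(C\ell^3Q^2)$ index sets, chosen without reference to $\epsilon$. One of them, $I$, satisfies
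$$\{i:t(\bar x_i)\le a\}\subseteq I\subseteq\{i:t(\bar x_i)\le2a\}.$$
By Chernoff's bound, a fixed set $I$ contains at least $\pi_0|I|/2$ indices with $\varsigma\epsilon_i\le-3a$, except with probability $e^{-\pi_0|I|/8}$. Take a union bound over $Q$, $\varsigma$ and all the sets with $|I|\ge C'\ell^3Q^2$, for a large constant $C'$. Smaller sets are absorbed by the last term of the claim. ∎

**Lemma 7.** *Fix the points $\bar x_i$, and let $\omega\perp\mathbf 1$ be $\psi$-subgaussian. With high probability, for every network $t$,*
$$\Big|\sum_i\omega_i\,(t(\bar x_i))_-\Big|\le C\psi\,\ell^{5/2}P(t)\sqrt{\#\{i:t(\bar x_i)<0\}} .$$

*Proof.* If $P(t)=0$, then $t$ is constant and the sum vanishes. Otherwise scale so that $P(t)=1$. If $t(0)>2B$, the sum vanishes again. If $t(0)<-2B$, raising it to $-2B$ changes neither the count nor the sum, because $\omega\perp\mathbf 1$. So we may assume that $t\in\mathcal T$.

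Fix $1\le N\le n$, and consider the set of vectors $((t(\bar x_i))_-)_i$ with at most $N$ nonzero entries. Take sup-norm covers of this set by its own elements at the scales $\eta_j=3B2^{-j}$. Start from the cover $\{0\}$ at $j=0$, and stop once $\eta_j\le1/n$.

A link between successive covers has at most $2N$ nonzero entries, each of size at most $3\eta_j$. By Lemma 5 and a union bound, with probability at least $1-n^{-4}$, every link at level $j$ has inner product with $\omega$ at most
$$C\psi\sqrt N\,\eta_j\sqrt{\ell^3/\eta_j^2+\ell}\le C\psi\sqrt N\,\ell^{3/2}$$
in absolute value. There are at most $C\ell$ levels. The final remainder contributes at most $2\|\omega\|_\infty$, which is at most $C\psi\sqrt\ell$ with high probability. A union bound over $j$ and $N$ completes the proof. ∎

**Lemma 8.** *With high probability, the following holds for all networks $f_1,f_2$. If $h(x)=f_1(\bar x)-f_2(\bar x)$ and $Q=P(f_1)+P(f_2)$, then*
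$$\|h\|_\rho^2\le C\|h\|_n^2+\frac{C\ell^4Q^2}n,\qquad\|h\|_n^2\le C\|h\|_\rho^2+\frac{C\ell^4Q^2}n .$$

*Proof.* The case $Q=0$ is trivial, so scale to $Q=1$. If $|h(0)|>2B$, then $|h|$ is within a factor of two of $|h(0)|$ wherever $\|\bar x\|\le B$. By Lemma 1(d), both norms are then comparable to $|h(0)|$.

Otherwise $h\in\mathcal T-\mathcal T$. Replace $h$ by $h\,\mathbf 1\{\|\bar x\|\le B\}$, which is bounded by $3B$. By Lemma 1(d), this leaves $\|h\|_n$ unchanged and alters $\|h\|_\rho^2$ by at most $1/n$.

Draw a second, independent sample of size $n$, with empirical norm $\|\cdot\|_{n'}$. Condition on the $n$ unordered pairs of points, so that each pair is split between the two samples by a fair coin. For each dyadic $\eta\in[n^{-1/2},3B]$, Lemma 5 gives at most $\exp(C\ell^3/\eta^2)$ subsets of the $2n$ points. For every $h$, one of these subsets, $I$, satisfies
$$\{|h|>2\eta\}\subseteq I\subseteq\{|h|>\eta\}.$$
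By Hoeffding's inequality, each sample contains at least a quarter of a fixed $I$, except with probability $2e^{-|I|/8}$. Take a union bound over the sets with $|I|\ge C'\ell^3/\eta^2$, noting that this threshold is at least $c\ell^2$. With probability at least $1-n^{-4}$, for all $h$, all $\eta$ and either sample,
$$\#_{\text{both samples}}\{|h|>2\eta\}\le4\,\#_{\text{one sample}}\{|h|>\eta\}+C\ell^3/\eta^2 .$$
Multiply by $\eta^2$ and sum over the at most $C\ell$ scales. This gives $\|h\|_{n'}^2\le C\|h\|_n^2+C\ell^4/n$, and the same bound with the two samples exchanged.

It follows that
$$\mathbb E\sup_h\max\big\{\|h\|_{n'}^2-C\|h\|_n^2-C\ell^4/n,\ 0\big\}\le9B^2n^{-4}.$$
By Jensen's inequality, this remains true with $\|h\|_{n'}^2$ replaced by $\|h\|_\rho^2$. Markov's inequality at level $1/n$ proves the first bound. The exchanged inequality gives the second in the same way. ∎
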